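\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Comm}{Comm}

\title{The Communication Cost of Deflating Small Eigenvalues\\ in Schur Complement Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
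Randomized two-level preconditioners remove the effect of small eigenvalues on the conjugate gradient method, but they are built by a global iteration with many vectors. We ask whether any method can avoid this expense. Two processors each own one subdomain of a symmetric positive definite matrix whose interface has order $n$. The Schur complement, scaled by the interface block, has its spectrum in $[n^{-60},1]$ and at most $k$ eigenvalues below $1/\kappa$. For $k\ge C\log n$ and $\kappa\ge C\log^4 n$, we prove that the worst-case number of bits that must be exchanged to solve one system to constant accuracy is $n\min\{k\sqrt\kappa,\,n\}$, up to logarithmic factors. The lower bound holds for every randomized algorithm, with unlimited local computation and unrestricted messages. It is attained by a two-level preconditioner of Nystr\"om type or, when $k\sqrt\kappa$ exceeds $n$, by assembling the Schur complement. Thus the interface size, the number of small eigenvalues and the deflated iteration count multiply in the cost of every solver for this class.
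\end{abstract}

\section{Introduction}

Large sparse symmetric positive definite (SPD) systems are often solved by dividing the unknowns into subdomains and an interface. The subdomain unknowns are eliminated independently, and the conjugate gradient (CG) method is applied to the Schur complement. After one-level preconditioning, this leaves a system
\begin{equation}\label{eq:system}
Sx=f,\qquad S\in\R^{n\times n},
\end{equation}
with eigenvalues $0<\lambda_1\le\dots\le\lambda_n\le1$. Suppose that at most $k$ of them lie below $1/\kappa$. If the corresponding eigenvectors are available and are deflated, then $O(\sqrt\kappa)$ iterations halve the error. Without them, the classical bound for CG is of order $k\sqrt\kappa$, up to a logarithmic factor \cite{AxeL86}.

The difficulty is to obtain the deflation space. Li, Xi and Saad \cite{LiXS16} compute it with the Lanczos method, and Grigori, Nataf and Yousef \cite{GriNY14} with a randomized eigensolver. Al Daas, Rees and Scott \cite{AldRS21} found that the Lanczos method used more iterations than it saved. Their Nystr\"om--Schur preconditioner is built instead from a block CG solve with about $k$ random right-hand sides. The total number of iterations falls, but each iteration of the construction moves $k$ vectors across the interface.

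One might hope to do better by using the entries of the subdomain matrices. Processors can solve local eigenproblems, as in \cite{SpiDHNPS14}, or exchange sketches, incomplete factors or compressed Schur complements. This leads to the question studied here. Can any method reach the convergence rate of ideal deflation with substantially less communication than $\sqrt\kappa$ iterations on $k$ vectors?

Existing lower bounds are of two kinds. Those of the first kind restrict the algorithm, either to matrix--vector products \cite{BraHSW20,DerEM26} or to prescribed local operations \cite{ArjS15}. The restriction matters: for large outlying eigenvalues, access to the entries gives faster algorithms than products do \cite{DerEM26}. The complexity of systems with small outliers, and its dependence on the model of computation, is posed as Problem 2.7 of \cite{Ams26}. Bounds of the second kind count communication. They cover algebraic protocols \cite{LuoT93}, finite fields \cite{SheS24}, one-way protocols \cite{DagKS19}, and systems and least-squares problems with entries of a given bit length \cite{Gha24,VemWW20}. We know of no such bound that depends on the number of small eigenvalues.

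We consider two processors and the class of systems with $\lambda_{k+1}\ge1/\kappa$ and $\lambda_1\ge n^{-60}$. For $k\ge C\log n$ and $\kappa\ge C\log^4n$, we show that the worst-case number of bits needed for a single solve is
\begin{equation}\label{eq:law}
n\,\min\{k\sqrt\kappa,\;n\}
\end{equation}
up to logarithmic factors. The main case is $k\sqrt\kappa\ll n$. Padding a hard problem of order $k\sqrt\kappa$ with an identity block cannot give \eqref{eq:law} there, because the small problem can be transmitted in about $k^2\kappa$ words. We need a single system in which the work of $k\sqrt\kappa$ iterations is unavoidable and each iteration involves the whole interface.

Section~\ref{sec:background} describes the model, states the main theorem and collects facts about random matrices. Section~\ref{sec:upper} gives the upper bound, which uses standard tools. In section~\ref{sec:minors} we show that a cheap protocol is almost uncorrelated with the high-degree part of a product of two minors of a random unitary matrix. In section~\ref{sec:model} we construct a problem whose solution does correlate with a function of this type, of degree about $k\sqrt\kappa$. Section~\ref{sec:lower} turns it into a Schur complement system, and section~\ref{sec:conclusion} discusses the scope of the result.

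Several ideas in the proof have precedents. Bounding communication by means of a correlated test function is the principle of the generalized discrepancy method; see \cite{She11}. Moment inequalities for polynomials were applied to communication in \cite{GavKKRW07,KlaR11}, and were transferred from Gaussian space to compact groups in \cite{EllKLM24}. The link between low-degree mass and sensitivity to small perturbations is from \cite{BenKS99}.

This paper provides:
\begin{itemize}
\item a lower bound for all randomized two-processor algorithms that matches \eqref{eq:law} up to logarithmic factors, in the range of $k$ and $\kappa$ given above;
\item a proof that building a two-level preconditioner by a block iteration on $k$ random vectors uses optimal communication up to logarithmic factors, when in addition $k\ge C\log^3n$ and $k\sqrt\kappa\le n/\log n$;
\item a test function, obtained from the minors of a basis of a resolvent subspace, that multiplies the cost of an inner iteration by the dimension of the coarse problem.
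\end{itemize}

\paragraph{Notation}
Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_S^2=x^\top Sx$. For a random scalar, vector or matrix, $\|X\|_{L^q}=(\E\|X\|_F^q)^{1/q}$. The submatrix of $X$ with rows $\alpha$ and columns $\beta$ is $X_{\alpha\beta}$, and $[r]=\{1,\dots,r\}$. A Haar matrix is uniformly distributed on the unitary group $\Un(m)$. Outside section~\ref{sec:upper}, a Gaussian matrix has independent complex normal entries with mean zero and $\E|X_{uv}|^2=1$.

\section{Background}\label{sec:background}

\subsection{Schur complement systems}

Let the SPD matrix $A$ have the doubly bordered block diagonal form
\begin{equation}\label{eq:dbbd}
A=\begin{pmatrix}A_1&&A_{1\Gamma}\\&A_2&A_{2\Gamma}\\A_{1\Gamma}^\top&A_{2\Gamma}^\top&A_\Gamma\end{pmatrix},
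\qquad A_\Gamma=R_\Gamma^\top R_\Gamma\in\R^{n\times n}.
\end{equation}
Processor $i$ holds $A_i$ and $A_{i\Gamma}$, and both hold $A_\Gamma$. The Schur complement, preconditioned symmetrically by $A_\Gamma$, is
\[
S=I-H_1-H_2,\qquad H_i=R_\Gamma^{-\top}A_{i\Gamma}^\top A_i^{-1}A_{i\Gamma}R_\Gamma^{-1}.
\]
Processor $i$ can form $H_i$ by itself. Every pair of positive semidefinite matrices with $S\succ0$ occurs, as is seen by taking $A_i=A_\Gamma=I$ and $A_{i\Gamma}=H_i^{1/2}$. We therefore regard $H_i$ as the input of processor $i$. Let $\calS(n,k,\kappa)$ be the set of pairs $H_1,H_2\succeq0$ for which
\[
\lambda_1(S)\ge n^{-60},\qquad \lambda_{k+1}(S)\ge1/\kappa .
\]
The first condition ensures that $O(\log n)$ bits per number suffice. The exponent has not been optimized, and any larger constant could be used.

\subsection{Protocols and the main theorem}

In a \emph{protocol}, the processors exchange bits over any number of rounds. They share unlimited randomness. A message may be any measurable function of the sender's input, the common data, the randomness and the earlier messages. The \emph{cost} is the largest possible total number of bits. We use one structural property \cite{KusN97}. Once the randomness and common data are fixed, the transcripts of a protocol of cost $L$ partition the input pairs into at most $2^L$ product sets, called \emph{rectangles}.

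A protocol is a \emph{solver} for $\calS(n,k,\kappa)$ if, for every pair in this set and every $f$ known to both processors, processor 1 returns a vector $x$ that satisfies
\begin{equation}\label{eq:accuracy}
\|x-x_\star\|_S\le\tfrac12\|x_\star\|_S,\qquad x_\star=S^{-1}f,
\end{equation}
with probability at least $2/3$. Any communication used to build a preconditioner is included in the cost. Let $\Comm(n,k,\kappa)$ be the least cost of a solver.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, if $n\ge C$, $C\log n\le k<n$ and $\kappa\ge C\log^4n$, then
\[
\frac{c\,n}{\log^2n}\min\Big\{k\sqrt\kappa,\ \frac{n}{\log n}\Big\}
\;\le\;\Comm(n,k,\kappa)\;\le\;
C\,n\log n\,\min\{k\sqrt\kappa\log n,\ n\}.
\]
\end{theorem}

\subsection{Minors and random matrices}\label{sec:facts}

We write $\Lambda^aX$ for the matrix of $a\times a$ minors of $X$. For $X\in\C^{m\times m}$ it acts on $\Lambda^a=\Lambda^a\C^m$, and $\Lambda^a(XY)=\Lambda^aX\,\Lambda^aY$. Let $\iota_u:\Lambda^a\to\Lambda^{a-1}$ be the adjoint of exterior multiplication by the $u$th coordinate vector, and put $\iota(x)=\sum_ux_u\iota_u$. For any orthonormal basis $x_1,\dots,x_m$,
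\begin{equation}\label{eq:iota}
\|\iota(x_i)\|\le1,\qquad \sum_i\iota(x_i)^*\iota(x_i)=aI\ \text{ on }\Lambda^a,\qquad
\frac{\partial}{\partial X_{uv}}\Lambda^aX=\iota_u^*(\Lambda^{a-1}X)\iota_v .
\end{equation}

Let $a+b\le m$ and $\mathcal J=\sum_u\iota_u\otimes\iota_u$. The kernel $V_{ab}$ of $\mathcal J$ in $\Lambda^a\otimes\Lambda^b$ is invariant under $\Lambda^aU\otimes\Lambda^b\bar U$ for $U\in\Un(m)$. We call the restriction $\pi_{ab}(U)$ and say that it has \emph{degree} $a+b$. By the Lefschetz decomposition and Pieri's rule \cite{FulH91,Huy05}, the representations $\pi_{ab}$ are irreducible and pairwise inequivalent, and
\begin{equation}\label{eq:lefschetz}
\Lambda^aU\otimes\Lambda^b\bar U\quad\text{is unitarily equivalent to}\quad\bigoplus_{i=0}^{\min(a,b)}\pi_{a-i,b-i}(U).
\end{equation}
By Schur orthogonality, entries of different $\pi_{ab}$ are orthogonal in $L^2(\Un(m))$, and $\|\tr(T\pi_{ab})\|_{L^2}\le\|T\|$.

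Let $z_1,\dots,z_m$ be the eigenvalues of a Haar matrix $U$. Heine's formula states that $\E\prod_ig(z_i)$ is the determinant of the $m\times m$ Toeplitz matrix with symbol $g$ \cite{Mec19}. For $g\ge0$, Hadamard's inequality bounds this by $(\int g)^m$, where $\int$ denotes the mean over the unit circle. The moment generating function of $\sum_ih(z_i)$, for real $h$, is therefore at most that for independent uniform points, and Bernstein's inequality applies to such sums. For integers $q\ge1$ and $|z|<1$ we also have
\begin{equation}\label{eq:detmoments}
1\le\E|\det(I-zU)|^{2q}\le(1-|z|^2)^{-q^2}.
\end{equation}
Indeed, the dual Cauchy identity writes the expectation as $\sum_\lambda s_\lambda(|z|,\dots,|z|)^2$, where the Schur polynomials have $q$ arguments and $\lambda_1\le m$ \cite{BumG06}. The unrestricted sum equals the right-hand side.

If $p,q$ are holomorphic homogeneous polynomials of degree $r$ in the entries of a Gaussian matrix, the \emph{Wick product} $\wick{p\bar q}$ is the component of $p\bar q$ orthogonal to all polynomials of degree less than $2r$ in the entries and their conjugates. It is compatible with unitary changes of the Gaussian variables, and \cite{Jan97}
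\begin{equation}\label{eq:wick}
\E\big[\wick{p_1\bar q_1}\ \overline{\wick{p_2\bar q_2}}\big]=\E[p_1\bar p_2]\;\E[\bar q_1q_2].
\end{equation}

Finally, we use standard concentration estimates \cite{Ver18}. In particular, if $X$ is Hermitian and $v$ is uniform on the unit sphere of $\C^m$, then
\begin{equation}\label{eq:sphere}
\Pr\{|v^*Xv-\tr X/m|>\delta\}\le2\exp\big(-c\min\{m^2\delta^2/\|X\|_F^2,\ m\delta/\|X\|\}\big).
\end{equation}

\section{Two-level preconditioning with rounded messages}\label{sec:upper}

Throughout this section the input belongs to $\calS(n,k,\kappa)$ and $\|f\|=1$, so that $\|x_\star\|_S\ge1$. If both processors hold a vector $v$ of norm $n^{O(1)}$, they can exchange rounded copies of $H_1v$ and $H_2v$. For any fixed $b$, this gives them the same approximation of $Sv$, with error $n^{-b}$, for $O(n\log n)$ bits. Exchanging rounded copies of the matrices themselves gives a solver of cost $O(n^2\log n)$.

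\subsection{Polynomial iterations}

\begin{lemma}\label{lem:poly}
Suppose that both processors hold an SPD matrix $\calM$ such that the spectrum of $\calM S$ lies in $(0,1]$.
\begin{enumerate}
\item[(a)] Let $v$ be a common vector and $p$ a polynomial of degree $d\ge1$, where $d$, $\|v\|$ and $\max_{[0,1]}|p|$ are $n^{O(1)}$. For fixed $b$, the processors can obtain a common vector within $n^{-b}$ of $p(\calM S)v$ using $O(dn\log n)$ bits.
\item[(b)] If the spectrum lies in $[1/\kappa',1]$, they can achieve \eqref{eq:accuracy} using $O(n\sqrt{\kappa'}\log n)$ bits.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $2\calM S-I$ is a self-adjoint contraction in the $S$-norm. This norm is within a factor $n^{30}$ of the Euclidean norm, and $\|\calM\|\le n^{60}$. Expand $p$ in Chebyshev polynomials on $[0,1]$; the coefficients are at most $2\max|p|$. Evaluate the three-term recurrence with rounded products. An error made at one step is propagated by a Chebyshev polynomial of the second kind, so it grows in the $S$-norm by a factor of at most $d+1$. Inverse polynomial rounding errors therefore suffice, which proves (a).

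For (b) we may assume $\kappa'\le n^2$. Take a Chebyshev residual polynomial $1-xp(x)$ of degree $O(\sqrt{\kappa'})$ that is bounded by $1$ on $[0,1]$ and by $1/4$ on $[1/\kappa',1]$. Markov's inequality for polynomials gives $\max_{[0,1]}|p|=O(\kappa')$. Apply (a) to $v=\calM f$.
\end{proof}

\subsection{A preconditioner of Nystr\"om type}

The construction is a randomized range finder \cite{HalMT11} with a Chebyshev filter, followed by an additive coarse correction. The coarse term $Z(Z^\top SZ)^{-1}Z^\top$ is the Nystr\"om approximation of $S^{-1}$ with test matrix $SZ$.

\begin{proposition}\label{prop:upper}
Let $n$ be large, $1\le k<n$ and $2\le\kappa\le n^{60}$. Using $O(nk\sqrt\kappa\log^2n)$ bits, the processors can obtain a common matrix $\calM$ such that, with probability at least $2/3$, $\calM$ is SPD and the spectrum of $\calM S$ lies in $[1/(24\kappa),1]$.
\end{proposition}

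\begin{proof}
Put $\mu=1/\kappa$ and $p(x)=T_d((1+\mu-2x)/(1-\mu))$, where $T_d$ is the Chebyshev polynomial. For a suitable $d=O(\sqrt\kappa\log n)$ we have $|p|\le1$ on $[\mu,1]$, $p\ge n^{40}$ on $[0,\mu/2]$, and $|p|\le n^{O(1)}$ on $[0,1]$. Draw a common real Gaussian matrix $G\in\R^{n\times k}$. Use Lemma~\ref{lem:poly}(a) with $\calM=I$ to compute $Y$ with $\|Y-p(S)G\|\le1$. Let $Z$ be an orthonormal basis of $\range(Y)$. At most $k$ further products give a symmetric $E$ with $\frac12Z^\top SZ\preceq E\preceq2Z^\top SZ$. Set
\[
\calM=\tfrac13\big(I+ZE^{-1}Z^\top\big).
\]

Let $U_k$ contain orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. With probability at least $2/3$, $\|G\|\le3\sqrt n$ and $\|(U_k^\top G)^{-1}\|\le n$. Let $P_0$ be the spectral projector of $S$ for $(0,\mu/2]$. For $u\in\range(P_0)$, write $u=p(S)u'$ with $u'\in\range(P_0)$, so that $\|u'\|\le n^{-40}\|u\|$. The vector $p(S)G(U_k^\top G)^{-1}U_k^\top u'$ agrees with $u$ in its first $k$ eigencomponents, and $|p|\le1$ on the remaining eigenvalues. Hence
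\[
\|Y(U_k^\top G)^{-1}U_k^\top u'-u\|_S\le(3\sqrt n+1)\,n^{-39}\|u\|\le\tfrac12\|u\|_S .
\]
Let $P_Z$ be the $S$-orthogonal projector onto $\range(Z)$. The last inequality gives $\|P_0x\|_S\le\|P_Zx\|_S+\frac12\|x\|_S$ for all $x$, and therefore
\[
x^\top S(S+P_Z)x\ge\frac\mu2\Big(\|(I-P_0)x\|_S^2+2\|P_Zx\|_S^2\Big)\ge\frac\mu4\|x\|_S^2 .
\]
In the $S$-inner product, $3\calM S$ lies between $S+\frac12P_Z$ and $S+2P_Z$. Its spectrum is thus in $[\mu/8,3]$.
\end{proof}

Proposition~\ref{prop:upper}, Lemma~\ref{lem:poly}(b) and the $O(n^2\log n)$ solver prove the upper bound of Theorem~\ref{thm:main}.

\subsection{Iterative refinement}

The lower bound will be proved for accurate solutions. The next lemma connects these with \eqref{eq:accuracy}.

\begin{lemma}\label{lem:refine}
Given a solver of cost $L$ and a constant $b$, there is a protocol of cost $O((L+n\log n)\log n)$ whose transcript, together with the common data, determines a vector $x$ with $\E\|x-x_\star\|^2\le n^{-b}$.
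\end{lemma}

\begin{proof}
Let $\delta$ be a sufficiently small inverse power of $n$. Start from $x=0$ and repeat the following step $O(\log n)$ times. The processors compute a common residual to accuracy $\delta$ and run the solver on it, obtaining a correction $d$. Processor 1 sends $x+d$ to accuracy $\delta$, unless its norm exceeds $3n^{60}$, in which case the step is abandoned. They then evaluate
\[
x^\top Sx-2f^\top x=\|x-x_\star\|_S^2-\|x_\star\|_S^2
\]
to accuracy $\delta$ at the old and new vectors, and keep the one with the smaller computed value.

Let $e=\|x-x_\star\|_S^2$. Initially $e\le n^{60}$, and a step increases $e$ by at most $2\delta$. If the solver succeeds, the norm test is passed and the new value is at most $e/3+n^{C}\delta$. The expected new value is therefore at most $\frac59e+n^C\delta$. The result follows from $\|x-x_\star\|^2\le n^{60}e$.
\end{proof}

\section{Analysis of products of minors}\label{sec:minors}

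A polynomial of degree $j$ in the entries of a Haar matrix can be strongly biased by revealing about $m$ bits, for example one column to constant accuracy. We show that biasing the entries of $\pi_{ab}$, with $a+b=j$, takes about $mj$ bits. The gain comes from antisymmetry, through the first inequality in \eqref{eq:iota}.

\subsection{Moments of Gaussian minors}

\begin{lemma}\label{lem:gauss}
Let $F_T(X)=\sum_{|\alpha|=|\beta|=a}T_{\alpha\beta}\det X_{\alpha\beta}$, where the coefficients $T_{\alpha\beta}$ lie in a Euclidean space $\mathcal H$, and put $\|T\|_F^2=\sum\|T_{\alpha\beta}\|^2$. If $X\in\C^{m\times m}$ is Gaussian and $q\ge2$, then
\[
\|F_T(X)\|_{L^q}\le\big(C(a+q)\big)^{a/2}\|T\|_F .
\]
\end{lemma}

\begin{proof}
Assume $a\ge1$ and regard $T$ as an element of $\Lambda^a\otimes\Lambda^a\otimes\mathcal H$. The derivative of $F_T$ in the direction $H$ is $F_{D_HT}$, where $D_H=\sum_{u,v}H_{uv}\,\iota_u\otimes\iota_v\otimes I$. Write $H=\sum_i\sigma_ix_iy_i^\top$ with orthonormal bases $(x_i)$ and $(y_i)$. By \eqref{eq:iota} and the Cauchy--Schwarz inequality,
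\[
\|D_HT\|_F\le\sum_i\sigma_i\|(\iota(x_i)\otimes I\otimes I)T\|_F\le\sqrt a\,\|H\|_F\|T\|_F .
\]
Also $\E\|D_XT\|_F^2=a^2\|T\|_F^2$. Gaussian concentration now gives
\[
\|D_XT\|_{L^q}\le(a+C\sqrt{aq})\|T\|_F\le C\sqrt{a(a+q)}\,\|T\|_F .
\]
Applying this $a$ times, with independent Gaussian matrices $X_1,\dots,X_a$, yields
\begin{equation}\label{eq:decoupled}
\|D_{X_1}\cdots D_{X_a}T\|_{L^q}\le C^a\sqrt{a!}\,(a+q)^{a/2}\|T\|_F .
\end{equation}

Put $X=a^{-1/2}\sum_iX_i$. The matrices $X_i-X/\sqrt a$ are independent of $X$, and their joint law is unchanged when all are multiplied by the same phase. Since $D_{X_1}\cdots D_{X_a}T$ is multilinear, its conditional expectation given $X$ is $a^{-a/2}D_X^aT=a!\,a^{-a/2}F_T(X)$. The lemma follows from Jensen's inequality, \eqref{eq:decoupled} and $a^a\le e^aa!$.
\end{proof}

\subsection{Averages over large sets}

\begin{lemma}\label{lem:level}
There is an absolute constant $C_0\ge1$ with the following property. If $1\le j=a+b\le m$ and $\mathcal A\subseteq\Un(m)$ has Haar measure at least $e^{-\ell}$, then
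\[
\big\|\E[\pi_{ab}(U)\mid U\in\mathcal A]\big\|_F\le\Big(\frac{C_0(j+\ell/j)}{m}\Big)^{j/2}.
\]
\end{lemma}

\begin{proof}
Let $T$ be an operator on $V_{ab}$ with $\|T\|_F=1$, extended by zero to $\Lambda^a\otimes\Lambda^b$. Put
\[
p(X,Y)=\tr\big(T(\Lambda^aX\otimes\Lambda^b\bar Y)\big).
\]
For independent Gaussian matrices $X_1,X_2$, two applications of Lemma~\ref{lem:gauss} give $\|p(X_1,X_2)\|_{L^q}\le(C(j+q))^{j/2}$.

Let $\Delta=\sum_{u,v}\partial^2/\partial X_{uv}\partial\bar Y_{uv}$. By \eqref{eq:iota},
\[
\Delta p=\tr\big(T\mathcal J^*(\Lambda^{a-1}X\otimes\Lambda^{b-1}\bar Y)\mathcal J\big)=0,
\]
because $\mathcal JT=0$. (If $ab=0$, then $\Delta p=0$ trivially.) Write $X_1=(X+X')/\sqrt2$ and $X_2=(X-X')/\sqrt2$, with $X,X'$ independent and Gaussian. Averaging over $X'$ gives $2^{-j/2}(e^{-\Delta}p)(X,X)=2^{-j/2}p(X,X)$. Hence $\|p(X,X)\|_{L^q}\le(C(j+q))^{j/2}$ as well.

Now take the polar decomposition $X=UP$. Here $U$ is Haar, and $P$ is independent of $U$ with a law invariant under unitary conjugation. Put $R=\Lambda^aP\otimes\Lambda^b\bar P$. By Schur's lemma, the compression of $\E R$ to $V_{ab}$ is a scalar $\nu$, so
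\[
\E[p(X,X)\mid U]=\nu\tr(T\pi_{ab}(U)).
\]
The matrix $\log R$ depends linearly on $\log P$, and $\E\log P=(2m)^{-1}\E\log|\det X|^2\cdot I$. The variable $|\det X|^2$ is a product of Gamma variables of shapes $1,\dots,m$, so $\E\log|\det X|^2\ge\log m!-m\ge m(\log m-2)$. For a unit vector $v\in V_{ab}$, Jensen's inequality gives
\[
\nu=\E\,v^*Rv\ge\exp\big(\E\,v^*(\log R)v\big)\ge(m/e^2)^{j/2}.
\]
Consequently $\|\tr(T\pi_{ab})\|_{L^q}\le(C(j+q)/m)^{j/2}$. By H\"older's inequality, the mean of $\tr(T\pi_{ab})$ over $\mathcal A$ is at most $e^{\ell/q}$ times this in modulus. Take $q=2+\ell/j$ and maximize over $T$.
\end{proof}

\begin{proposition}\label{prop:protocol}
Put $c_0=1/(12C_0)$, and let $m\ge4/c_0$ and $j_0\ge1$. Suppose that
\[
h=\sum_{j_0<a+b\le c_0m}\tr(T_{ab}\pi_{ab}),\qquad\|T_{ab}\|\le1 .
\]
Let the processors hold independent Haar matrices $U_1,U_2$, and let $\widehat\phi\in[0,1]$ be determined by the transcript of a deterministic protocol of cost at most $L=c_0mj_0$. Then
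\[
|\E[\widehat\phi\;h(U_1U_2)]|\le2m^24^{-j_0}.
\]
\end{proposition}

\begin{proof}
The sum has at most $m^2$ terms, so $\|h\|_{L^2}\le m^2$. The rectangles of measure less than $4^{-L}$ have total measure at most $2^{-L}$. By the Cauchy--Schwarz inequality they contribute at most $m^22^{-L/2}\le m^24^{-j_0}$.

Each side of any other rectangle has measure at least $e^{-\ell}$, where $\ell=2c_0mj_0$. For $j_0<j\le c_0m$ we have $C_0(j+\ell/j)/m\le1/4$. By Lemma~\ref{lem:level}, the means $E_1,E_2$ of $\pi_{ab}$ over the two sides have Frobenius norm at most $2^{-j_0}$. The mean of $\tr(T_{ab}\pi_{ab}(U_1U_2))$ over the rectangle is $\tr(T_{ab}E_1E_2)$, whose modulus is at most $4^{-j_0}$. Since $\widehat\phi$ is constant on each rectangle, the result follows.
\end{proof}

\section{A hard coarse problem}\label{sec:model}

\subsection{The problem and its test function}

Let $K$ be a large absolute constant, chosen after the constants $c,C,c_0$ that occur in the proofs of this section. We take integers $m\ge2$ and $r$, and a real number $t$, with
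\begin{equation}\label{eq:range}
r\ge K^2\log m,\qquad t\ge K^2\log^2m,\qquad rt\le\frac{m}{K^2\log m}.
\end{equation}
Later, $m$, $r$ and $t$ will be proportional to $n$, $k$ and $\sqrt\kappa$. Put
\[
\rho=1-\frac1t,\qquad j_0=\Big\lfloor\frac{rt}{K\log m}\Big\rfloor\ge Kr\log m-1 .
\]

The processors hold independent Haar matrices $U_1,U_2\in\Un(m)$. Both know an independent Gaussian matrix $G\in\C^{m\times(r+1)}$, with columns numbered $0,\dots,r$. Let $B$ consist of the first $r$ columns of the identity, and set
\[
U=U_1U_2,\qquad M=I-\rho U,\qquad V=M^{-1}B .
\]
The coarse matrix $V^*G$ is $r\times(r+1)$. Almost surely its null space is spanned by one unit vector $y=(y_0,\dots,y_r)$. The task is to estimate
\[
\phi=|y_0|^2 .
\]

\begin{proposition}\label{prop:core}
Assume \eqref{eq:range}. Suppose that the transcript, the shared randomness and $G$ determine an estimate $\widehat\phi\in[0,1]$ with $\E|\widehat\phi-\phi|^2\le m^{-18}$. Then the cost of the protocol exceeds $c_0mj_0$.
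\end{proposition}

The rest of the section proves this. We use the vector of maximal minors of $V$, with the denominator cleared:
\[
\Psi(U)=\det(M)\,\Lambda^rV\in\Lambda^r,\qquad \Phi=\Psi\Psi^*,\qquad\zeta=\E\|\Psi\|^2 .
\]
For $|\alpha|=r$, let $p_\alpha(G)$ be the minor of $G$ with rows $\alpha$ and columns $1,\dots,r$. These polynomials are orthogonal, with $\E|p_\alpha|^2=r!$. For an operator $R$ on $\Lambda^r$, define a function of $G$ by
\[
\calW(R)=\sum_{\alpha,\beta}R_{\beta\alpha}\,\wick{p_\alpha\bar p_\beta}.
\]
By \eqref{eq:wick},
\begin{equation}\label{eq:isometry}
\E_G|\calW(R)|^2=(r!)^2\|R\|_F^2 .
\end{equation}
Our test function is $\calW(\Phi(U))$. We first show that it correlates with $\phi$, and then that almost none of it has degree $j_0$ or less in $U$.

\subsection{Correlation with the solution}

\begin{lemma}\label{lem:corr}
For every $U\in\Un(m)$,
\[
\E_G[\phi\,\calW(\Phi(U))]=\frac{r!\,\|\Psi(U)\|^2}{(r+1)(r+2)} .
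\]
\end{lemma}

\begin{proof}
Let $\widehat V$ be an orthonormal basis of $\range(V)$. Then $\Gamma=\widehat V^*G$ is Gaussian with null vector $y$. Let $\omega\in\C^{r+1}$ be its vector of signed maximal minors, so that $\Gamma\omega=0$ and $\omega_0=\det Z$, where $Z$ consists of columns $1,\dots,r$ of $\Gamma$. Put $W=\wick{\omega\omega^*}$, taken entrywise. Its leading entry is $w(Z)=\wick{|\det Z|^2}$. The Cauchy--Binet formula gives $\calW(\Phi)=\|\Psi\|^2w(Z)$.

For $\Theta\in\Un(r+1)$, the substitution $\Gamma\mapsto\Gamma\Theta$ preserves the law of $\Gamma$. It replaces $W$ by $\Theta^*W\Theta$ and $yy^*$ by $\Theta^*yy^*\Theta$. With $\theta$ an independent uniform unit vector, it follows that
\[
\E[|y_0|^2w(Z)]=\E[|\theta^*y|^2\,\theta^*W\theta]=\frac{\E\tr W+\E\,y^*Wy}{(r+1)(r+2)} .
\]
Wick products have mean zero, so $\E\tr W=0$.

The quantity $y^*Wy$ is invariant under the substitution, so it depends only on $\Gamma\Gamma^*$. At $\Gamma=[0,Z]$ it equals $w(Z)$. By the formula for the complex Wishart density, the law of $\Gamma\Gamma^*$ has density $\det(\cdot)/r!$ with respect to the law of $ZZ^*$ for square Gaussian $Z$. Since $w$ is an orthogonal projection of $|\det Z|^2$, \eqref{eq:wick} gives
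\[
\E\,y^*Wy=\frac{\E[w(Z)|\det Z|^2]}{r!}=\frac{\E\,w(Z)^2}{r!}=r! . \qedhere
\]
\end{proof}

\subsection{Expansion and moments}

\begin{lemma}\label{lem:expand}
Each entry of $\Psi$ has the form
\begin{equation}\label{eq:expand}
\Psi_\alpha(U)=\sum_{j\ge0}\rho^j\tr(T_{\alpha j}\Lambda^jU),\qquad\|T_{\alpha j}\|\le1,
\end{equation}
and $\zeta\ge1$. Let $\widetilde\Psi$ be obtained by keeping the terms with $j\le j_1=\lceil20rt\log m\rceil$, and put $\widetilde\Phi=\widetilde\Psi\widetilde\Psi^*$. Then $\|\Phi-\widetilde\Phi\|_{L^2}\le m^{-4}$.
\end{lemma}

\begin{proof}
By Jacobi's identity, $\Psi_\alpha=\pm\det M_{[r]^c,\alpha^c}$. Expanding this minor of $I-\rho U$ gives the terms $\pm\rho^j\det U_{\beta\gamma}$, where $\beta\subseteq[r]^c$ and $\gamma\subseteq\alpha^c$ have size $j$ and $[r]^c\setminus\beta=\alpha^c\setminus\gamma$. Each of $\beta,\gamma$ determines the other. Thus $T_{\alpha j}$ is a signed partial permutation matrix, which proves \eqref{eq:expand}. The terms with $j\ge1$ have mean zero, so $\zeta\ge\|\E\Psi\|^2=\|\Lambda^rB\|^2=1$.

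Replace $\rho$ by a complex number $z$ with $|z|\le\rho'=1-1/(2t)$. The resulting vector has norm at most $(2t)^r|\det(I-zU)|$, and so, by \eqref{eq:detmoments}, $L^4$ norm at most $(2t)^{r+1}$. By Cauchy's formula, its $j$th Taylor coefficient has $L^4$ norm at most $(2t)^{r+1}\rho'^{-j}$. Since $\rho/\rho'\le1-1/(2t)$ and $2t\le m$,
\[
\|\Psi\|_{L^4}\le m^{r+1},\qquad\|\Psi-\widetilde\Psi\|_{L^4}\le(2t)^{r+2}e^{-j_1/(2t)}\le m^{2-9r}.
\]
Hence $\|\Phi-\widetilde\Phi\|_{L^2}\le3m^{3-8r}\le m^{-4}$.
\end{proof}

The next lemma shows that the fluctuations of $\|\Psi\|$ are only polynomially large.

\begin{lemma}\label{lem:moments}
$\E\|\Psi\|^8\le m^{21}\zeta^4$.
\end{lemma}

\begin{proof}
Put $P=(M^*M)^{-1}$. As $M$ is normal, $\|\Psi\|^2=|\det M|^2\det(B^*PB)$. We first average over the eigenvectors of $U$. We have $\det(B^*PB)^q=v^*(\Lambda^rP)^{\otimes q}v$ with $v=(\Lambda^rB)^{\otimes q}$. The vector $v$ generates the irreducible representation whose Young diagram has $r$ rows and $q$ columns. Let $d_q$ be its dimension. By Schur's lemma, the average is at most $(\tr\Lambda^rP)^q/d_q$, with equality for $q=1$. The hook content formula \cite{FulH91} gives
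\[
d_q=\prod_{j=0}^{q-1}\prod_{i=1}^r\frac{m+1+j-i}{i+j}\ge\binom mr^q(r+1)^{-q(q-1)/2}.
\]
With $X=|\det M|^2\tr\Lambda^rP$, we obtain
\begin{equation}\label{eq:X}
\E\|\Psi\|^8/\zeta^4\le(r+1)^6\,\E X^4/(\E X)^4 .
\end{equation}

The variable $X$ is the coefficient of $x^r$ in $\det(M^*M+xI)$. By Heine's formula, $\E\det(M^*M+xI)=\det(J+xI)$ for an SPD tridiagonal matrix $J$. The coefficients of this polynomial are positive and, by Newton's inequalities, log-concave. So there is an $x>0$ at which the term of degree $r$ is the largest of the $m+1$ terms. For this $x$, choose $a>0$ and $0<\sigma<\rho$ such that $|1-\rho z|^2+x=a|1-\sigma z|^2$ on the unit circle. Using the lower bound in \eqref{eq:detmoments},
\[
x^rX\le a^m|\det(I-\sigma U)|^2,\qquad x^r\,\E X\ge\frac{a^m}{m+1}.
\]
The upper bound in \eqref{eq:detmoments}, with $q=4$, now gives $\E X^4\le(m+1)^4t^{16}(\E X)^4$. Insert this in \eqref{eq:X} and use $(r+1)t\le m$.
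\end{proof}

\subsection{Sensitivity of the resolvent subspace}

This is the step at which $r$ and $t$ multiply. Changing a fraction $\varepsilon$ of the rows of $U$ turns each of the $r$ directions of $\range(V)$ through a squared angle of about $\varepsilon t$ on average. The direction of $\Psi$ is therefore lost once $\varepsilon rt$ is large.

Let $\Omega$ be diagonal and independent of $U$. Its first $r$ entries are $1$. The others are independent signs, each equal to $-1$ with probability $1/(2j_0)$.

\begin{lemma}\label{lem:angles}
Let $\theta_1,\dots,\theta_r$ be the principal angles between the ranges of $(I-\rho U)^{-1}B$ and $(I-\rho\Omega U)^{-1}B$. Then $\E\prod_i\cos^2\theta_i\le m^{-40}$.
\end{lemma}

\begin{proof}
Write $\Omega=I-2QQ^*$, where $Q$ consists of $s$ coordinate vectors orthogonal to $B$. Put $Y=[B,Q]$ and $P=(M^*M)^{-1}$. We claim that, with probability at least $1-m^{-50}$,
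\begin{gather}
\frac{Km\log m}{8rt}\le s\le\frac{2m}{Kt},\label{eq:e1}\\
\frac t8I\preceq Y^*PY\preceq3tI,\qquad\|Y^*M^{-1}Y\|\le6,\label{eq:e2}\\
\|Q^*M^{-1}B\|_F^2\ge c\,rst/m.\label{eq:e3}
\end{gather}

The mean of $s$ lies between $Km\log m/(4rt)$ and $Km\log m/(rt)$. By \eqref{eq:range} it is at least $K^3\log^2m/4$ and at most $m/(Kt)$, so \eqref{eq:e1} follows from Chernoff's inequality. Fix such an $\Omega$. Then $r+s\le3m/(Kt)$.

On the unit circle, $(1-\rho z)^{-1}$ has mean $1$ and modulus at most $t$, and its squared modulus has mean $(1-\rho^2)^{-1}\in[t/2,t]$. Bernstein's inequality for the eigenvalues of $U$ (section~\ref{sec:facts}) shows that
\[
t/4\le\tr P/m\le2t,\qquad|\tr M^{-1}|/m\le2,
\]
except with probability $Ce^{-cm/t}$. Fix such eigenvalues. In the eigenbasis of $U$, the matrix $Y$ is a uniformly random orthonormal frame. We have $\|P\|\le t^2$ and $\|P\|_F^2\le2mt^3$. The Hermitian real and imaginary parts of $M^{-1}$ have norm at most $t$ and squared Frobenius norm at most $2mt$. Apply \eqref{eq:sphere} to $P$ with $\delta=t/16$ and to these two parts with $\delta=1$, at the vectors $Yv$ with $v$ in a $1/4$-net of the unit sphere of $\C^{r+s}$. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on the net. This proves \eqref{eq:e2}, except with probability $6\cdot81^{r+s}e^{-cm/t}\le6e^{-cm/(2t)}$.

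For \eqref{eq:e3}, put $X=(I-BB^*)M^{-1}B$, so that $Q^*M^{-1}B=Q^*X$. On the event \eqref{eq:e2}, $X^*X\succeq(t/8-36)I\succeq(t/16)I$. Let $\widehat X$ consist of $r$ orthonormal vectors, orthogonal to $B$, whose span contains $\range(X)$. Work again in the eigenbasis and condition on $B$. Then $\widehat X$ is fixed and $Q$ has the law of $N(N^*N)^{-1/2}$, where $N$ has $s$ Gaussian columns in $\range(B)^\perp$. Except with probability $e^{-cm}+e^{-crs}$, we have $\|N\|^2\le9m$ and $\|N^*\widehat X\|_F^2\ge rs/2$. Then $\|Q^*\widehat X\|_F^2\ge rs/(18m)$, which gives \eqref{eq:e3}. By \eqref{eq:range}, all the exceptional probabilities sum to at most $m^{-50}$ when $K$ is large.

Assume \eqref{eq:e1}--\eqref{eq:e3}. The matrix $2M^{-1}-I$ has positive definite real part, so we may define
\[
\Xi=-2(2Q^*M^{-1}Q-I)^{-1}Q^*M^{-1}B .
\]
Since $I-\rho\Omega U=M+2QQ^*(I-M)$, direct multiplication shows that
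\[
(I-\rho\Omega U)^{-1}B=M^{-1}(B+Q\Xi).
\]
The two subspaces are therefore the images under $M^{-1}Y$ of the ranges of $\binom I0$ and $\binom I\Xi$. The tangents of the angles between these ranges are the singular values of $\Xi$. By \eqref{eq:e2},
\[
\sigma_i(\Xi)\ge\tfrac2{13}\,\sigma_i(Q^*M^{-1}B),\qquad\sigma_i(Q^*M^{-1}B)\le6,
\]
so the corresponding sines are at least $c\,\sigma_i(Q^*M^{-1}B)$. Also by \eqref{eq:e2}, $M^{-1}Y$ has condition number at most $\sqrt{24}$. By the min--max characterization of principal angles, it reduces each sine by at most this factor. Hence
\[
\sum_i\sin^2\theta_i\ge c\|Q^*M^{-1}B\|_F^2\ge c\,rst/m\ge cK\log m .
\]
Thus $\prod_i\cos^2\theta_i\le m^{-cK}$, and the lemma follows for large $K$.
\end{proof}

Let $\Pi$ be the orthogonal projector in $L^2(\Un(m))$ onto the span of the entries of all $\pi_{ab}$ with $a+b\le j_0$. We apply it entrywise to matrix-valued functions.

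\begin{lemma}\label{lem:low}
$\|\Pi\Phi\|_{L^2}\le m^{-4}\zeta$.
\end{lemma}

\begin{proof}
Define $(\mathcal Th)(U)=\E_\Omega h(\Omega U)$. This is a product of commuting positive semidefinite operators, one for each random sign, so $\mathcal T\succeq0$. A product of a minor of $U$ with rows $\alpha$ and a conjugated minor with rows $\beta$ is an eigenfunction of $\mathcal T$, with eigenvalue $(1-1/j_0)^{|(\alpha\triangle\beta)\setminus[r]|}$. This is at least $1/4$ when $|\alpha|+|\beta|\le j_0$. The range of $\Pi$ lies in the span of such products, so $\|\Pi h\|_{L^2}^2\le4\langle h,\mathcal Th\rangle$ for all $h$. Summing over the entries of $\Phi$ gives
\[
\|\Pi\Phi\|_{L^2}^2\le4\,\E|\Psi(U)^*\Psi(\Omega U)|^2
=4\,\E\Big[\|\Psi(U)\|^2\|\Psi(\Omega U)\|^2\prod_i\cos^2\theta_i\Big].
\]
The matrix $\Omega U$ is also Haar. By the Cauchy--Schwarz inequality and Lemmas~\ref{lem:moments} and~\ref{lem:angles}, the right-hand side is at most $4m^{21/2}m^{-20}\zeta^2\le m^{-8}\zeta^2$.
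\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}

Suppose that the cost is at most $c_0mj_0$. By Lemma~\ref{lem:corr},
\begin{equation}\label{eq:signal}
\E[\phi\,\calW(\Phi)]\ge r!\,\zeta\,m^{-2}.
\end{equation}
By \eqref{eq:isometry} and Lemma~\ref{lem:moments}, $\|\calW(\Phi)\|_{L^2}=r!\,(\E\|\Psi\|^4)^{1/2}\le r!\,\zeta\,m^{21/4}$. Therefore
\begin{equation}\label{eq:error}
|\E[(\phi-\widehat\phi)\calW(\Phi)]|\le r!\,\zeta\,m^{-3}.
\end{equation}

To bound $\E[\widehat\phi\,\calW(\Phi)]$, write
\[
\Phi=\Pi\Phi+(I-\Pi)(\Phi-\widetilde\Phi)+(I-\Pi)\widetilde\Phi .
\]
By \eqref{eq:isometry} and Lemmas~\ref{lem:expand} and~\ref{lem:low}, each of the first two terms contributes at most $r!\,\zeta\,m^{-4}$.

For the third term, \eqref{eq:expand} gives
\[
\widetilde\Phi_{\beta\alpha}(U)=\sum_{j,j'\le j_1}\rho^{j+j'}\tr\big((T_{\beta j}\otimes\bar T_{\alpha j'})(\Lambda^jU\otimes\Lambda^{j'}\bar U)\big).
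\]
By \eqref{eq:range}, $2j_1\le c_0m$. Decompose each summand by \eqref{eq:lefschetz}. A given $\pi_{ab}$ occurs in at most $j_1+1\le m$ summands, and in each its coefficient is a compression of a contraction. Hence $m^{-1}(I-\Pi)\widetilde\Phi_{\beta\alpha}$ has the form required by Proposition~\ref{prop:protocol}. For every fixed $G$ and every fixed value of the shared randomness,
\[
\big|\E_{U_1,U_2}[\widehat\phi\,(I-\Pi)\widetilde\Phi_{\beta\alpha}]\big|\le2m^34^{-j_0}.
\]
There are at most $m^{2r}$ pairs $(\alpha,\beta)$, and $\E|\wick{p_\alpha\bar p_\beta}|\le r!$. Since $j_0\ge Kr\log m-1$, the third term contributes at most $2\,r!\,m^{2r+3}4^{-j_0}\le r!\,\zeta\,m^{-4}$.

Together with \eqref{eq:error}, these bounds give $\E[\phi\,\calW(\Phi)]\le r!\,\zeta\,(m^{-3}+3m^{-4})$, contradicting \eqref{eq:signal}.\qed

\section{Lower bounds for solvers and preconditioners}\label{sec:lower}

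\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

Put $m=\lfloor n/5\rfloor$. If the constant in the hypotheses is large enough, $r=\lfloor k/2\rfloor-1$ and $t=\sqrt{\kappa/32}$ satisfy the first two conditions in \eqref{eq:range}. If the third fails, decrease $r$ and $t$, keeping the first two, until $rt$ is between half of its permitted maximum and that maximum. In either case
\begin{equation}\label{eq:rt}
2r+2\le k,\qquad32t^2\le\kappa,\qquad rt\ge c\min\{k\sqrt\kappa,\ n/\log n\}.
\end{equation}
Given a solver of cost $L$, we construct a protocol for the problem of section~\ref{sec:model}.

\paragraph{The system}
Put $\widetilde G=G/(3\sqrt m)$. If $\|\widetilde G\|>1$, which has probability $e^{-cm}$, the processors output $0$. Otherwise they consider unknowns $\xi=(u,v,w)\in\C^m\times\C^m\times\C^{r+1}$ and the maps
\[
F_1\xi=\big(v-\sqrt\rho\,U_1^*u,\ B^*u\big),\qquad F_2\xi=u-\sqrt\rho\,U_2^*v-\widetilde Gw .
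\]
Processor $i$ knows $F_i$, and $\|F_i\|^2\le3$. Let $F$ be obtained by stacking $F_1$ and $F_2$. With $\eta=m^{-60}$, set
\begin{equation}\label{eq:hard}
H_i=\tfrac12(1-\eta)I-\tfrac18F_i^*F_i\succeq0,\qquad S=I-H_1-H_2=\tfrac18F^*F+\eta I .
\end{equation}
After reordering its rows, $F$ contains the block
\[
F_0=I-\sqrt\rho\begin{pmatrix}0&U_2^*\\U_1^*&0\end{pmatrix},\qquad\|F_0^{-1}\|\le2t,
\]
acting on $(u,v)$. So $\xi^*S\xi\ge\|\xi\|^2/(32t^2)$ whenever $w=0$. Identify $\C$ with $\R^2$, which doubles multiplicities, and pad the $H_i$ with zeros to order $n$. By \eqref{eq:rt}, the resulting pair lies in $\calS(n,k,\kappa)$.

\paragraph{Recovering $\phi$}
Eliminating $u$ and $v$ from $F\xi=0$ gives $u=M^{-*}\widetilde Gw$ and $V^*Gw=0$. The null space of $F$ is thus spanned by a unit vector $\xi_0$ whose last block is $\tau y$, with $\tau>0$. Since $\|(u,v)\|\le2t\|w\|$ on the null space, $\tau^2\ge(1+4t^2)^{-1}\ge m^{-2}$.

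Let $\Gamma$ be the $r\times(r+1)$ Gaussian matrix from Lemma~\ref{lem:corr}. The squared distance of each row from the span of the others is a Gamma variable of shape $2$, so $\E\|\Gamma^\dagger\|_F^2=r$. The vector $y$ is uniform on the sphere, up to a phase. Except with probability $2m^{-21}$, we therefore have
\[
\|\Gamma^\dagger\|\le m^{11},\qquad|y_0|\ge m^{-11}.
\]
The singular values of $V$ are at least $1/2$, so $\|(V^*\widetilde G)^\dagger\|\le6\sqrt m\,\|\Gamma^\dagger\|$. Block elimination with pivot $F_0$ gives a right inverse of $F$ of norm at most $Ct^2\sqrt m\,m^{11}\le m^{14}$. It follows that
\[
\|\eta S^{-1}-\xi_0\xi_0^*\|\le8\eta m^{28}=8m^{-32}.
\]

Take $f$ to be the coordinate vector of the unknown $w_0$. The last block of $\xi_0\xi_0^*f$ is $\tau^2\bar y_0\,y$, a multiple of $y$ of norm at least $m^{-13}$. Run the protocol of Lemma~\ref{lem:refine} with $b=21$. By Markov's inequality, $\|x-x_\star\|\le1$ except with probability $m^{-21}$. The last block of $\eta x$ then differs from $\tau^2\bar y_0\,y$ by a relative error of at most $9m^{-19}$. Let $\widehat y$ be this block normalized, and output $\widehat\phi=|\widehat y_0|^2$ (or $0$ if the block vanishes). Outside events of total probability $4m^{-21}$ we have $|\widehat\phi-\phi|\le m^{-18}$. Hence $\E|\widehat\phi-\phi|^2\le m^{-18}$.

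\paragraph{The cost}
Proposition~\ref{prop:core} and Lemma~\ref{lem:refine} give $C(L+n\log n)\log n\ge c_0mj_0$. By \eqref{eq:rt},
\[
L\ge\frac{c\,n}{\log^2n}\min\Big\{k\sqrt\kappa,\ \frac n{\log n}\Big\}-Cn\log n .
\]
The constants here do not depend on the constant in the hypotheses. When the latter is large enough, the minimum is a large multiple of $\log^3n$, and the second term is at most half of the first.\qed

\begin{remark}\label{rem:sparse}
The lower bound also holds when $A$ in \eqref{eq:dbbd} has $O(1)$ nonzeros per row and order $O(n^2)$. Evaluate $x\mapsto H_i^{1/2}x$ by a linear circuit of size $O(n^2)$ with bounded fan-in and fan-out. Its vector of node values is $(I-N)^{-1}Ex$, where $N$ is sparse and strictly lower triangular and $E$ embeds the inputs. Let $D$ be diagonal, with entries $1$ at the outputs and $\varepsilon$ elsewhere. Take $A_\Gamma=I$, $A_{i\Gamma}=E$ and $A_i=(I-N)D^{-1}(I-N)^\top$. Then $A_{i\Gamma}^\top A_i^{-1}A_{i\Gamma}\to H_i$ as $\varepsilon\to0$, uniformly over the matrices \eqref{eq:hard}. Those matrices satisfy the eigenvalue conditions with room to spare, so the proof is unaffected for small $\varepsilon$.
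\end{remark}

\subsection{The cost of constructing a preconditioner}

For any preconditioned method, Theorem~\ref{thm:main} bounds the sum of the construction cost and the cost of one solve. If the solve is fast, the bound falls on the construction.

\begin{corollary}\label{cor:setup}
Let $n,k,\kappa$ be as in Theorem~\ref{thm:main}, with $k\sqrt\kappa\le n/\log n$. Suppose that, for every input in $\calS(n,k,\kappa)$, a protocol of cost $L_0$ gives both processors an SPD matrix $\calM$ such that the spectrum of $\calM S$ lies in $[1/\kappa',1]$, with probability at least $2/3$. Then
\[
L_0\ge\frac{c\,nk\sqrt\kappa}{\log^2n}-Cn\sqrt{\kappa'}\log n .
\]
In particular, if $\kappa'\le24\kappa$ and $k\ge C\log^3n$, then $L_0\ge c\,nk\sqrt\kappa/\log^2n$.
\end{corollary}

\begin{proof}
Follow the protocol by the iteration of Lemma~\ref{lem:poly}(b), stopping if it exceeds its bit budget. The result is a solver, to which Theorem~\ref{thm:main} applies.
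\end{proof}

Under the hypotheses of the last statement, the construction in Proposition~\ref{prop:upper} is optimal to within a factor $O(\log^4n)$.

The corollary also limits coarse spaces that are computed locally. Suppose that $\calM$ is built from $d$ vectors, each computed by one processor, and that these vectors and their images under $H_1$ and $H_2$ are transmitted with $O(\log n)$ bits per entry. Then $L_0=O(nd\log n)$. Under the same hypotheses, this forces
\[
d\ge c\,k\sqrt\kappa/\log^3n
\]
in the worst case, although $k$ vectors suffice for ideal deflation. A local positive definite splitting of $S$ does not remove this gap, since \eqref{eq:hard} comes with the splitting $S=(\frac12I-H_1)+(\frac12I-H_2)$.

\section{Concluding comments}\label{sec:conclusion}

We have determined, up to logarithmic factors, the communication that two processors need to solve a polynomially conditioned Schur complement system with $k\ge C\log n$ small eigenvalues and deflated condition number $\kappa\ge C\log^4n$. Block iterations on random vectors, such as the one proposed in \cite{AldRS21}, save synchronization and produce a preconditioner that can be reused. Our results show that their volume of communication, about $nk\sqrt\kappa$ in the Chebyshev version analysed here, is essentially necessary in the worst case.

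The theorem concerns bits exchanged and says nothing about arithmetic cost. It does not exclude cheaper methods for matrices with more structure, such as discretizations of scalar diffusion equations. The proof also leaves open the exact logarithmic factors, the case of bounded $\kappa$, and the cost when the $k$ outlying eigenvalues are only moderately smaller than $1/\kappa$.

\end{document}
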